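# MAXIMUM FLOW WITH REAL CAPACITIES IN $O(n(\log n)^5)$ EXPECTED COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Las Vegas algorithm that finds an exact maximum flow and a minimum cut in a directed network with $n$ vertices, no parallel edges, and arbitrary nonnegative real capacities, using an expected number of $O(n(\log n)^5)$ comparisons between flow values. The values compared are formed from the capacities by additions and subtractions. The bound depends neither on the number of edges nor on the magnitudes of the capacities, and $\Omega(n\log n)$ comparisons are necessary. The expected running time, which includes the additions, is a large polynomial in $n$.

The result extends to linear programs with $n$ equations, $m$ bounded variables, and real right-hand sides and bounds. If the matrix is integral with subdeterminants at most $\Gamma$ and the costs are integers at most $C$ in absolute value, then $O(n(\log((n+m)\Gamma C))^5)$ expected comparisons suffice.

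**Key words.** maximum flow, minimum-cost flow, comparison complexity, linear decision tree, strongly polynomial algorithm, inscribed ellipsoid

**AMS subject classifications.** 68Q25, 68W20, 90C05, 90C35

## 1. Introduction.

A maximum flow in a network with $n$ vertices, $m$ edges, and real capacities can be found in $O(nm)$ time [KRT94], [Or13]. Cheriyan, Hagerup, and Mehlhorn [CHM96] discovered that in a dense network little of this time has to be spent on the capacities. They separate combinatorial data from *flow values*, which may only be added, subtracted, and compared. Their randomized algorithm performs $\tilde O(n^{3/2}m^{1/2})$ operations on flow values, where $\tilde O$ hides powers of $\log n$. In this model an algorithm learns about the capacities only through comparisons. This raises the question of how many comparisons a maximum flow requires.

We answer the question for randomized algorithms, up to logarithmic factors. An expected number of $O(n(\log n)^5)$ comparisons suffices for arbitrary nonnegative real capacities, and $\Omega(n\log n)$ are necessary. For dense networks this is roughly the square root of the number of inputs. We know of no earlier algorithm or decision tree for real capacities that makes $o(m)$ comparisons; see Table 1.

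Our algorithm compares long sums of capacities. Its running time is polynomial, but it improves neither the time nor the number of additions of earlier algorithms.

TABLE 1. *Bounds on the number of comparisons for maximum flow. Lines 1 and 4 also bound the running time, and lines 2 and 3 bound all operations on flow values.*

| Comparisons | Capacities | Model | Source |
|---|---|---|---|
| $O(nm)$ | real | deterministic | [KRT94], [Or13] |
| $O(n^{8/3}(\log n)^{4/3})$ | real | deterministic | [CHM96] |
| $\tilde O(n^{3/2}m^{1/2})$ | real | randomized | [CHM96] |
| $m(\log (nU))^{O(1)}$ | integers $\le U$ | randomized | [Wi26] |
| $O(n(\log n)^5)$ | real | randomized | Theorem 7.2 |
| $\Omega(n\log n)$ | real | randomized | Theorem 8.1 |

Counting comparisons of sums separately from other work has a long history; see Fredman [Fr76]. The general method of Kane, Lovett, and Moran [KLM19] gives decision trees of depth $\tilde O(nm)$ for the minimum cut. Maximum flows are known to have certificates of size $\tilde O(n)$ [Le26], [Tr26], so the difficulty lies in finding one.

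For integer capacities bounded by $U$, two parties who share the edges can compute a maximum flow by exchanging $\tilde O(n^{3/2}\log U)$ bits [GJ25], [BSW26]. The fast sequential algorithms of [CKL+22], [Wi26] also depend on $\log U$. The reductions of [Or13], [DOSV25] remove such a dependence, but they charge their work to individual edges. One consequence of our theorem is a minimum-cut protocol whose cost grows only with $\log\log U$ (Corollary 8.2).

Like the algorithms of Tardos [Ta86] and Orlin [Or13], ours proceeds in rounds. A round solves the problem at one scale to polynomial accuracy and then records constraints on an optimal vertex potential. The obstacle is that there can be about $n$ scales, with every vertex incident to edges of every scale. Even a subroutine with $\tilde O(n)$ comparisons per scale would therefore not give a bound below $n^2$.

We make the cost of a round proportional, up to logarithmic factors, to the progress that is about to be made. Progress is measured by the logarithm of the volume of the largest ellipsoid inside the polytope of remaining potentials, and it totals $O(n\log n)$. A round that achieves little may then use only a few comparisons, far too few to find the excesses of all vertices. Three ingredients make this possible.

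1. If the volume is going to shrink only a little, the center of the future ellipsoid is a short vector plus a small combination of facet normals.
2. A small sketch of the excesses is accurate in all such directions.
3. A stochastic descent procedure, started from a distribution fitted to these directions, takes only a few steps in this case. It does not need to know the future ellipsoid.

Several tools are borrowed. Inscribed ellipsoids measure progress in [TKE88], and a volume is tracked through reductions of dimension in [Ji22]. The descent combines continuous exponential weights [Co91] with variance reduction around a reference point [JZ13]. Adding a term that pays for the variance is a device from online learning [HK10]. Wice [Wi26] uses sampled edges and a related added term for flows with integer data. Our sketch uses the estimator of [AMS99] and a linear program in the spirit of [CT07]. The perturbation of the costs follows [MVV87], [GSW12].

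The model is fixed in §2, and §3 contains the geometry. Sections 4 and 5 treat the sketch and the descent. The algorithm is assembled in §6, and the main theorems are stated in §7. Lower bounds and the protocol follow in §8, and §9 lists open problems.

## 2. Definitions and notation.

A *test* determines the sign ($-$, $0$, or $+$) of a rational linear form in the real inputs. After denominators are cleared, a test is one three-way comparison of flow values. By repeated doubling, these values can be formed with a number of additions polynomial in the length of the coefficients. We may thus regard any rational linear form in the inputs as a flow value. All other data are rational numbers computed from the discrete part of the input, from random bits, and from the outcomes of tests. That the capacities are nonnegative is a promise and is not tested. We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, and $B$ for the Euclidean unit ball.

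Until §7 we consider the program
$$\min\{\omega\cdot f:\ Af=0,\ 0\le f\le c\}.$$
Here $A$ is an integral $n\times m$ matrix whose square subdeterminants are at most $\Gamma\ge1$ in absolute value, $\omega$ is integral with $|\omega_e|\le C$ for some $C\ge1$, and $c\ge 0$ is real. We call the column indices *edges*. In a network, the column $A_e$ of $e=(v,w)$ has $+1$ in row $w$ and $-1$ in row $v$, and $\Gamma=1$.

Let $H=20m(n+1)\Gamma+1$. We replace $\omega_e$ by $\omega'_e=H\omega_e+\rho_e$, where the $\rho_e$ are independent and uniform in $\{1,\dots,20m\}$. For a *potential* $y\in\mathbb R^n$ put
$$x_e(y)=A_e\cdot y-\omega'_e.$$
A feasible $f$ and a potential $y$ are *complementary* if $f_e=c_e$ whenever $x_e(y)>0$ and $f_e=0$ whenever $x_e(y)<0$. By duality, $f$ is optimal for $\omega'$ exactly if it has a complementary potential. For this and other standard facts on linear programs, see [Sc86].

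Let $L=n\Gamma(HC+20m)+1$. A *region* is a nonempty polytope obtained from the box $[-L,L]^n$ by imposing inequalities of the forms $x_e\ge0$ and $x_e\le0$.

*Fact* 2.1. Every region has a point at which each defining inequality, unless it is an equation throughout the region, has slack at least $1/((n+1)\Gamma)$.

Indeed, by Cramer's rule a positive slack at a vertex is at least $1/\Gamma$. Take the average of a maximal affinely independent set of vertices.

LEMMA 2.1. *Every optimal solution for $\omega'$ is optimal for $\omega$. With probability at least $9/10$, the optimal solution $f^*$ for $\omega'$ is unique and has a complementary potential $y^*\in[-L,L]^n$ such that*

(a) *the columns $A_e$ with $x_e(y^*)=0$ are linearly independent;*

(b) *if $c_e>0$ and $x_e(y^*)\ne0$, then $|x_e(y^*)|\ge1/((n+1)\Gamma)$.*

*Proof.* A solution that is not optimal for $\omega$ can be improved along a circuit $h$ of $A$. We may take $h$ integral, with at most $n+1$ nonzero entries, each at most $\Gamma$ in absolute value. Then $\omega'\cdot h\le-H+20m(n+1)\Gamma<0$. This proves the first claim.

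Let $c_e>0$ and fix all costs but that of $e$. If $f$ is optimal for one cost of $e$ and $f'$ for a larger one, then $f'_e\le f_e$. Hence at most one cost admits optimal solutions both with $f_e=0$ and with $f_e>0$. The same holds for $f_e=c_e$ and $f_e<c_e$. If the optimum is not unique, some bound is tight at an optimal vertex and not tight at another optimal solution. Each edge of positive capacity therefore contributes at most $2/(20m)$ to the probability of nonuniqueness.

Suppose that $f^*$ is unique. Its complementary potentials form a polyhedron, which by Cramer's rule meets the interior of the box. The intersection with the box is thus a region with the same affine hull. Choose $y^*$ in it by Fact 2.1. By strict complementarity, an $x_e$ with $c_e>0$ vanishes on the whole polyhedron only if $0<f^*_e<c_e$. These edges have independent columns because $f^*$ is a vertex. Finally, $y^*$ does not depend on the costs of the edges of capacity zero. Each such edge has $x_e(y^*)=0$ with probability at most $1/(20m)$. □

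In §§3–6 we assume that $f^*$ and $y^*$ are as in Lemma 2.1. They appear only in the analysis.

Let $N$ be the least power of two exceeding both $((n+m)\Gamma L)^4$ and a sufficiently large absolute constant, and let $\zeta=N^{-20}$. Then $\log N=O(\log((n+m)\Gamma C))$, we have $|x_e|\le N$ on the box, and the bound in Lemma 2.1(b) is at least $2/N$.

We use three facts about a probability density $\pi$ on $\mathbb R^d$ and an affine function $\xi\not\equiv0$.

(P1) If $\pi$ is log-concave, then $\mathbf E_\pi\exp(|\xi|/(\alpha_0\mathbf E_\pi|\xi|))\le2$ for an absolute constant $\alpha_0\ge 1$ (Borell [Bo74]).

(P2) If the conditional densities of $\pi$ on the lines parallel to a unit vector $w$ are bounded by $\Lambda$, then $\mathbf E_\pi|\xi|\ge|\nabla\xi\cdot w|/(4\Lambda)$. This holds because an interval of length $2t$ on such a line has probability at most $2\Lambda t$.

(P3) For every density $\pi^\circ$ and every function $\chi\ge 0$, we have $\mathbf E_{\pi^\circ}\chi\le\mathrm{KL}(\pi^\circ\|\pi)+\ln\mathbf E_\pi e^\chi$, where $\mathrm{KL}(\pi^\circ\|\pi)=\mathbf E_{\pi^\circ}\ln(\pi^\circ/\pi)$. This follows from Jensen's inequality.

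## 3. Regions and their ellipsoids.

Let $K$ be a region of dimension $d$. A *frame* of $K$ is a rational affine bijection from $\mathbb R^d$ to the affine hull of $K$ that maps $B$ to an ellipsoid $\mathcal E_K\subseteq K$ whose volume is at least $\exp(-N^{-8})$ times the largest possible. The algorithm keeps a frame for its current region, and we work in frame coordinates unless we say otherwise.

An ellipsoid $y+MB$, with $M$ symmetric and positive semidefinite, is written $(y,M)$. Let $\mathcal N$ consist of both normals of every facet of $K$, scaled to rational vectors of length between $0.9$ and $1$. Note that $|\mathcal N|\le 2(n+m)$.

Put $\psi(\tau)=\tau-1-\ln\tau$. Then $\psi(\tau)\ge(\tau-1)^2/4$ for $0<\tau\le2$, and $\psi(\tau)\ge(\tau-1)/4$ for $\tau\ge2$. Let $\psi(M)$ be the sum of $\psi$ over the eigenvalues of $M$.

LEMMA 3.1. *Let $d\ge1$.*

(a) *$K\subseteq2dB$, and the semiaxes of $\mathcal E_K$, measured in $\mathbb R^n$, lie in $[1/N,N]$.*

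(b) *If $(y,M)\subseteq K$ and $\det M\ge e^{-\kappa}$, where $10^{-3}\le\kappa\le N^2$, then*
$$\psi(M)\le2\kappa\qquad\text{and}\qquad y\in3\sqrt\kappa\,B+5\kappa\operatorname{conv}\mathcal N.\tag{3.1}$$

*Proof.* First use coordinates in which the largest ellipsoid in $K$ is exactly $B$. By John's theorem (see [Ba97]), $K\subseteq dB$, and there are facets $v_i\cdot u\le1$ with $\|v_i\|=1$ and weights $w_i>0$ such that $\sum w_iv_iv_i^{T}=I$ and $\sum w_iv_i=0$.

Let $(y,M)\subseteq K$ and $\kappa'=-\ln\det M$. Since $v_i\cdot y+\|Mv_i\|\le1$, the numbers $s_i=1-v_i\cdot y-v_i^TMv_i$ are nonnegative. Moreover $\sum w_is_i=d-\operatorname{tr}M$, so that
$$\kappa'=\psi(M)+\sum w_is_i.$$
Write $M-I=M_1+M_2$, where $M_1$ comes from the eigenvalues of $M$ that are at most $2$ and $M_2$ from the others. Then $\operatorname{tr}M_1^2\le4\kappa'$ and $\operatorname{tr}M_2+\sum w_is_i\le4\kappa'$. Now
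$$y=\sum w_i(v_i\cdot y)v_i=-\sum w_i(v_i^TM_1v_i)v_i-\sum w_i(s_i+v_i^TM_2v_i)v_i.$$
The first sum on the right has squared norm at most $\sum w_i(v_i^TM_1v_i)^2\le\operatorname{tr}M_1^2$. The coefficients of the second are nonnegative and add up to at most $4\kappa'$. Hence
$$\psi(M)\le\kappa'\qquad\text{and}\qquad y\in2\sqrt{\kappa'}B+4\kappa'\operatorname{conv}\{\pm v_i\}.\tag{3.2}$$

Apply (3.2) to $\mathcal E_K$, for which $\kappa'\le N^{-8}$. It shows that, after a rotation, the change to frame coordinates has a linear part within $O(N^{-4})$ of $I$ and a translation of length $O(N^{-4})$. In particular $K\subseteq 2dB$ in frame coordinates. The change multiplies semiaxes by $1+O(N^{-4})$, moves unit normals by $O(N^{-4})$, and moves points of $K$ by $O(dN^{-4})$. For $\kappa\le N^2$, all resulting errors in (3.2) are $O(N^{-2})$, and (b) follows.

By Fact 2.1, $K$ contains a $d$-dimensional ball of $\mathbb R^n$ of radius $((n+1)\Gamma)^{-2}$. As $K$ lies in the $2d$-fold dilate of $\mathcal E_K$, all semiaxes are at least $1/N$. They are at most $N$ because $\mathcal E_K$ lies in the box. □

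Let $\operatorname{vol}\mathcal E_K$ be the product of the $d$ semiaxes in $\mathbb R^n$. Our measure of progress is
$$\mathcal V(K)=\ln\operatorname{vol}\mathcal E_K+22\,d\ln N.$$
By Lemma 3.1(a), $0\le\mathcal V(K)\le23n\ln N$.

LEMMA 3.2. *Let $K'\subseteq K$ be a region of dimension $d'$, and let $\mathcal E_{K'}=(y',M')$ in the frame of $K$.*

(a) *The ellipsoid $((1-\zeta)y',(1-\zeta)M'+\zeta I)$ lies in $K$, and*
$$-\ln\det((1-\zeta)M'+\zeta I)\le\mathcal V(K)-\mathcal V(K')+1-(d-d')\ln N.$$

(b) *If $d'<d$, or if $K'\subseteq\{u:a\cdot u\le\|a\|/2\}$ for some $a\neq0$, then $\mathcal V(K')\le\mathcal V(K)-10^{-3}$.*

*Proof.* (a) The containment follows from convexity. Let $P$ be the product of the $d'$ positive eigenvalues of $M'$. The frame multiplies $d'$-dimensional volumes by at most the product of the $d'$ largest semiaxes of $\mathcal E_K$. Thus $\operatorname{vol}\mathcal E_{K'}\le P\,N^{d-d'}\operatorname{vol}\mathcal E_K$. The determinant is at least $e^{-1}P\zeta^{d-d'}$, which gives the bound.

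(b) The left side in (a) is at least $-N^{-8}$, by the definition of a frame. This settles the case $d'<d$. Otherwise, if the claim fails, Lemma 3.1(b) applies to $(y',M')$ with $\kappa=10^{-3}$. Then $\|y'\|\le0.1$ and $M'\succeq0.9I$. Hence $K'\supseteq0.8B$, a contradiction. □

From now on assume that $y^*\in K$. In frame coordinates write $x_e(u)=x_e(0)+a_e\cdot u$. An edge is *live* if $a_e\ne0$, and *near* if $|x_e(0)|<\|a_e\|/2$.

An *orientation* $p$ assigns $p_e\in\{0,1\}$ to every live edge, declaring it empty or saturated. Put $\lambda_e(p)=c_ep_e-f^*_e$. Since $Af^*=0$, the *imbalance* of $p$ satisfies
$$g(p):=\sum_ec_ep_ea_e=\sum_e\lambda_e(p)a_e.$$
In a network, $g(p)$ is the vector of excesses, expressed in the frame. Sums that involve an orientation always run over the live edges.

Let $p^0_e=1$ if $x_e(0)>0$ and $p^0_e=0$ otherwise. The *defect* of $K$ is
$$D(K)=\|g(p^0)\|+\sum_{e\text{ near}}c_e\|a_e\|.$$

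Let $\varphi_e(x)=\max\{(c_e-f^*_e)x,\,-f^*_ex\}$. This function is convex and nonnegative. A potential $y$ is complementary to $f^*$ exactly if all $\varphi_e(x_e(y))$ vanish. The *gap* of an ellipsoid is
$$\operatorname{gap}(y,M)=\sum_e\ \max_{\|u\|\le1/2}\varphi_e(x_e(y+Mu)).$$
It does not depend on the coordinates, and it is convex in $(y,M)$. Edges that are not live contribute nothing, because $y^*\in K$.

LEMMA 3.3.

(a) $\operatorname{gap}(\mathcal E_K)\le N\,D(K)$.

(b) *For every ellipsoid $(y,M)$ and every orientation $p$,*
$$-\sum_e\lambda_e(p)x_e(y)\ \ge\ \tfrac13\sum_e|\lambda_e(p)|\big(|x_e(y)|+\|Ma_e\|\big)-2\operatorname{gap}(y,M).$$

*Proof.* (a) A near edge contributes at most $c_e\|a_e\|$, and any other edge at most $2\varphi_e(x_e(0))$. Since $\lambda_e(p^0)x_e(y^*)\le\varphi_e(x_e(y^*))=0$,
$$\sum_e\varphi_e(x_e(0))=\sum_e\lambda_e(p^0)x_e(0)\le-g(p^0)\cdot y^*\le2d\|g(p^0)\|.$$

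(b) Let $w=(2p_e-1)x_e(y)$ and $t=\|Ma_e\|/2$. Then $\lambda_e(p)x_e(y)=|\lambda_e(p)|w$, and $e$ contributes at least $|\lambda_e(p)|\max\{w+t,0\}$ to the gap. It remains to observe that
$$-w+2\max\{w+t,0\}=|w+t|+t\ge\max\{|w|,t\}\ge(|w|+2t)/3.\qquad\square$$

For $\kappa\ge1$ and $\mu>0$, a *$\kappa$-target for the scale $\mu$* is a pair $(y^\circ,M^\circ)$ that satisfies (3.1) and has
$$y^\circ\in K,\qquad 0\prec M^\circ\preceq2I,\qquad \operatorname{gap}(y^\circ,M^\circ)\le2\mu.$$
An ellipsoid as in Lemma 3.1(b) with gap at most $2\mu$ becomes a $\kappa$-target when its eigenvalues above $2$ are lowered to $2$. Indeed, this increases neither $\psi(M)$ nor any $\|Ma_e\|$. The algorithm never knows a target, and our bounds will hold for each of them.

## 4. Measuring the imbalance.

Fix a region $K$ of dimension $d\ge1$. A *state* is a triple $S=(p,r,J)$ consisting of an orientation, a point of $\mathbb R^d$, and a linear subspace of $\mathbb R^d$. Define
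$$R(S)=\sum_e|\lambda_e(p)|\operatorname{dist}(a_e,J)$$
and
$$Z_k=\{z\in\mathbb R^d:\ \|z\|\le6\sqrt k\ \text{ and }\ |z\cdot v|\le1\text{ for all }v\in\mathcal N\}.$$

LEMMA 4.1. *Let $S=(p,r,J)$, let $g=g(p)$, and let $\mu>0$ be a flow value. Suppose that $R(S)$, $\|g\|$, and $|g\cdot r|$ are at most $N^{30}\mu$. There is a procedure $\mathit{sense}(S,\mu)$ that, with probability at least $1-1/N$, makes $O((1+R(S)/\mu+\dim J)(\log N)^2)$ tests and returns $k$, $\hat g$, and $\hat\gamma$ with*
$$1\le k\le1+8R(S)/\mu,\qquad g/\mu-\hat g\in Z_k,\qquad|g\cdot r/\mu-\hat\gamma|\le1.$$

*Proof.* For a rational vector $w$, doubling and bisection determine $g\cdot w/\mu$ to within $N^{-2}$. Call this a *measurement*. Each measurement below takes $O(\log N)$ tests, and its error is negligible for our purposes.

One measurement yields $\hat\gamma$. Measuring along an orthogonal basis of $J$ yields the component of $g/\mu$ in $J$ to within $1/4$. Let $\Pi$ be the orthogonal projection onto $J^\perp$. It remains to approximate $z=\Pi g/\mu$.

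Let $\mathcal D$ consist of $0$ and the nonzero vectors $\pm\Pi a_e$, scaled to lengths in $[1/2,1]$. Since $g=\sum\lambda_e(p)a_e$, we have $z\in(2R(S)/\mu)\operatorname{conv}\mathcal D$.

Let $w$ be a known vector, $z'=z-w$, and $h$ uniform in $\{-1,1\}^d$. One measurement gives $z'\cdot h$. The variable $(z'\cdot h)(h\cdot v)$ has mean $z'\cdot v$ and second moment at most $3\|z'\|^2\|v\|^2$; this includes the case $v=z'$. By taking medians of averages, we can therefore do each of the following with error probability at most $N^{-2}$.

(i) If $\|z'\|\le\rho$, estimate $z'\cdot v$ for all $v\in\mathcal D\cup\mathcal N$ to within a given $\delta\ge1/8$, using $O((1+\rho^2/\delta^2)\log N)$ measurements.

(ii) Accept if $\|z'\|\le\sqrt k$ and reject if $\|z'\|>2\sqrt k$, using $O(\log N)$ measurements.

We try $k=1,4,16,\dots$. A trial starts with $w=0$ and $\rho=k$. While $\rho>\sqrt k$, it uses (i) with $\delta=\rho^2/(16k)$ to estimate $z\cdot v$ for all $v\in\mathcal D$. It replaces $w$ by a point of $k\operatorname{conv}\mathcal D$ whose inner products are within $\delta$ of these estimates, if there is one, and halves $\rho$. At the end it applies (ii). The costs form a geometric series, so a trial takes $O(k\log N)$ measurements.

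Suppose that $k\ge2R(S)/\mu$, so that $z\in k\operatorname{conv}\mathcal D$. Then $\|z-w\|\le\rho$ holds initially. It is preserved, because $z$ itself is a candidate for the new $w$, and the new $w$ satisfies
$$\|z-w\|^2\le2k\max_{v\in\mathcal D}|(z-w)\cdot v|\le4k\delta=\rho^2/4.$$
Such a trial is therefore accepted.

After the first accepted trial we have $k\le1+8R(S)/\mu$ and $\|z-w\|\le2\sqrt k$. Estimate $(z-w)\cdot v$ for all $v\in\mathcal N$ to within $1/8$. Find $w'$ with $\|w'\|\le3\sqrt k$ whose inner products are within $1/4$ of these estimates; the vector $z-w$ shows that one exists. Let $\hat g$ be the sum of $w$, $w'$, and the measured component in $J$. The error has norm at most $5\sqrt k+1/4$, and its inner products with $\mathcal N$ are at most $5/8$ in absolute value.

Steps (i) and (ii) are used $O((\log N)^2)$ times, which bounds the error probability. □

## 5. The descent procedure.

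Let $\|\cdot\|_{\mathcal N}$ be the norm with unit ball $\operatorname{conv}\mathcal N$. Define
$$\Phi(u)=\min_w\Big\{\tfrac12\|u-w\|^2+(\log N)\|w\|_{\mathcal N}\Big\},$$
and let $\pi_0$ be the density proportional to $e^{-\Phi}$.

As a Moreau envelope, $\Phi$ is convex and has a $1$-Lipschitz gradient. Since $B\subseteq K\subseteq2dB$, polarity gives $\|w\|\le\|w\|_{\mathcal N}\le3d\|w\|$. Hence $\Phi$ itself is $N$-Lipschitz.

With a target $(y^\circ,M^\circ)$ we associate the normal density $\pi^\circ$ of mean $y^\circ$ and covariance $(M^\circ)^2$. The point of the next lemma is that its bound has no term proportional to $d$.

LEMMA 5.1. *For every $\kappa$-target, $\mathrm{KL}(\pi^\circ\|\pi_0)=O(\kappa\log N)$.*

*Proof.* Fix $u$. Write the minimizing $w$ as $\sum_{v\in\mathcal N}\beta_vv$, with $\beta\ge0$ and $\sum\beta_v=\|w\|_{\mathcal N}$. Round each $\beta_v$ to an adjacent integer, independently and without bias. The rounded value has variance at most $\beta_v$. Hence some nonnegative integral vector $\beta'$ satisfies
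$$\tfrac12\Big\|u-\sum\beta'_vv\Big\|^2+(\log N-\tfrac12)\sum\beta'_v\le\Phi(u).$$
Bound $e^{-\Phi(u)}$ by the sum of the corresponding exponentials over all $\beta'$, and integrate:
$$\int e^{-\Phi}\le(2\pi)^{d/2}\big(1-e^{1/2-\log N}\big)^{-|\mathcal N|}\le e\,(2\pi)^{d/2}.$$

By (3.1), $y^\circ=y_1+y_2$ with $\|y_1\|\le3\sqrt\kappa$ and $\|y_2\|_{\mathcal N}\le5\kappa$. Taking $w=y_2$ in the definition of $\Phi$ gives
$$\mathbf E_{\pi^\circ}\Phi\le\tfrac12\operatorname{tr}(M^\circ)^2+O(\kappa\log N).$$
The entropy of $\pi^\circ$ is $\frac d2\ln(2\pi e)+\ln\det M^\circ$. With $\tau$ ranging over the eigenvalues of $M^\circ$, we obtain
$$\mathrm{KL}(\pi^\circ\|\pi_0)\le\sum_\tau\big(\psi(\tau)+\tfrac12(\tau-1)^2\big)+O(\kappa\log N).$$
As all $\tau\le2$, the sum is at most $3\psi(M^\circ)\le6\kappa$. □

Let $\varepsilon=1/64$ and $\theta=\varepsilon/32$, and let $\eta\le 1/(4\alpha_0)$ be a small positive rational constant, fixed in the proof of Lemma 5.2. A *center* of a density $\pi$ is a rational point $y$ with $|\xi(y)-\mathbf E_\pi\xi|\le\theta\,\mathbf E_\pi|\xi|$ for all affine $\xi$. A *size* of $\xi$ is a rational $\nu$ with $\mathbf E_\pi|\xi|\le\nu\le2\mathbf E_\pi|\xi|$. Finding centers and sizes requires no tests; see §7.

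PROCEDURE $\mathit{phase}(S=(p,r,J)$: state; $\mu$: flow value$)$;

1. $(k,\hat g,\hat\gamma):=\mathit{sense}(S,\mu)$; $\pi:=\pi_0$; $J':=\{0\}$.
2. Choose a center $y$ of $\pi$. Choose $z\in Z_k$ with $z\cdot y\ge\max_{z'\in Z_k}z'\cdot y-1$.
3. Let $\xi_0(u)=(\hat g+z)\cdot u-\hat\gamma$, and let $\xi_e=(1-2p_e)x_e$ for all live $e$. Choose a size $\nu_i$ of each $\xi_i$.
4. Let $X=\{e\text{ live}:\xi_e(y)>-\theta\nu_e\}$. Let $p'$ be $p$ with the values on $X$ flipped.
5. Draw $i$ from $\{\mathit{stop},0\}\cup X$. The probabilities are proportional to $\mu$ for $\mathit{stop}$, to $\mu\nu_0$ for $0$, and to $c_e\nu_e$ for $e\in X$.
6. If $i=\mathit{stop}$, **return** $S'=(p',y,J')$.
7. If $i$ is an edge and $\nu_i\le N^{-3}$, *mark* $i$.
8. Let $\ell=\eta(\xi_i+\varepsilon|\xi_i|)/\nu_i$. Multiply $\pi$ by $e^{-\ell}$ and normalize. Extend $J'$ by $\nabla\xi_i$. **Go to** 2.

Each $\ell$ is convex, so $\pi$ stays log-concave. It is normalizable by (P1).

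Apart from *sense*, only step 5 makes tests. To carry it out, descend a balanced binary tree over the alternatives. At each node we need a coin whose bias is a ratio of two flow values. We generate the binary digits of this ratio, one test per digit, until one differs from a fresh random bit. The draw is exact and takes $O(\log N)$ expected tests.

Fix a $\kappa$-target for the scale $\mu$. For a state $S=(p,r,J)$ put
$$Q(S)=\sum_e|\lambda_e(p)|\big(|x_e(r)|+|x_e(y^\circ)|+\|M^\circ a_e\|\big).$$
Let $\Psi=\mathrm{KL}(\pi^\circ\|\pi)$ for the current $\pi$. Let $W$ be the sum of the weights in step 5, and $W_{\rm last}$ its value in the final iteration. Let $T$ be the number of executions of step 8.

LEMMA 5.2. *Condition on an outcome of $\mathit{sense}$ that is as in Lemma 4.1, and put*
$$Y_0=\frac{Q(S)}{32\mu}+\alpha_1\big(\sqrt{k\kappa}+\kappa\log N\big),$$
*where $\alpha_1$ is a suitable absolute constant. Then*

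(a) $\mathbf E\,Q(S')\le4\mu Y_0$;

(b) $\mathbf E\,T\le256Y_0$ *and* $\mathbf E\,W_{\rm last}=\mu(\mathbf E\,T+1)$;

(c) *$\Psi$ exceeds $N$ at some time with probability at most $Y_0/N$.*

*Proof.* Consider one iteration, and write $\mathbf E^\circ$ for $\mathbf E_{\pi^\circ}$. If $i\ne\mathit{stop}$ is drawn, $\Psi$ changes by $\mathbf E^\circ\ell+\ln\mathbf E_\pi e^{-\ell}$. Since $|\ell|\le2\eta|\xi_i|/\mathbf E_\pi|\xi_i|$, fact (P1) gives
$$\ln\mathbf E_\pi e^{-\ell}\le-\mathbf E_\pi\ell+\mathbf E_\pi(\ell^2e^{|\ell|})=-\mathbf E_\pi\ell+O(\eta^2).$$
Choose $\eta$ so small that the last term is at most $\eta\varepsilon/8$. By the definitions of centers and sizes, the change in $\Psi/\eta$ is then at most
$$\frac{\xi_i(y^\circ)-\xi_i(y)+\varepsilon\mathbf E^\circ|\xi_i|}{\nu_i}+\theta-\frac\varepsilon2+\frac\varepsilon8.\tag{5.1}$$

We now average over $i\in\{0\}\cup X$. Put $c_0=\mu$, so that $i$ has probability $c_i\nu_i/W$. Write $Q=Q(S)$ and $Q'=Q(p',y,J')$. Let $z^*=g(p)/\mu-\hat g$ and $h=\sqrt{k\kappa}+\kappa$. Both $z$ and $z^*$ lie in $Z_k$. By step 2, (3.1), and $M^\circ\preceq2I$,
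$$(z-z^*)\cdot y\ge-1,\qquad|(z-z^*)\cdot y^\circ|=O(h),\qquad\|M^\circ(z-z^*)\|=O(h).\tag{5.2}$$

*The linear terms.* We have $\sum_{e\in X}c_e\nabla\xi_e=g(p')-g(p)$. Hence $\sum_ic_i\nabla\xi_i=g(p')+\mu(z-z^*)$.

The number $(2p'_e-1)x_e(y)$ is positive for $e\notin X$ and exceeds $-\theta\nu_e$ for $e\in X$. Therefore
$$\sum_e\lambda_e(p')x_e(y)\ge\sum_e|\lambda_e(p')||x_e(y)|-2\theta(W-\mu).$$
Add the inequality of Lemma 3.3(b) for $p'$ and the target. The left sides sum to $g(p')\cdot(y-y^\circ)$. Together with (5.2), this gives
$$\sum_ic_i\big(\xi_i(y)-\xi_i(y^\circ)\big)\ge Q'/3-2\theta(W-\mu)-O(\mu h).\tag{5.3}$$

*The absolute values.* For $e\in X$ we have $c_e=|\lambda_e(p)|+|\lambda_e(p')|$. Also $\mathbf E^\circ|x_e|\le|x_e(y^\circ)|+\|M^\circ a_e\|$. So the edges of $X$ contribute at most $Q+Q'$ to $\sum_ic_i\mathbf E^\circ|\xi_i|$. For $i=0$,
$$\mu\xi_0(u)=\sum_e\lambda_e(p)\big(x_e(u)-x_e(r)\big)+\mu(z-z^*)\cdot u+\big(g(p)\cdot r-\mu\hat\gamma\big),$$
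so that $\mu\mathbf E^\circ|\xi_0|\le Q+O(\mu h)$ by (5.2). In total,
$$\sum_ic_i\mathbf E^\circ|\xi_i|\le2Q+Q'+O(\mu h).\tag{5.4}$$

Combine (5.1), (5.3), and (5.4), using $1/3-\varepsilon\ge1/4$ and $3\theta-3\varepsilon/8\le-\varepsilon/4$. The expected change in $\Psi/\eta$ in this iteration is at most
$$\frac{G-Q'/4}{W}-\frac\varepsilon4\cdot\frac{W-\mu}{W},\tag{5.5}$$
where $G=Q/32+O(\mu h)$ is a positive quantity that is the same in all iterations.

While the procedure runs, let $Y=\Psi/\eta+\varepsilon t/4+G/\mu$, where $t$ counts the executions of step 8 so far. When it stops, replace $G$ by $Q'/4$ and keep $Y$ constant afterwards. An iteration stops with probability $\mu/W$. Hence the expected change in the last two terms of $Y$ is exactly the negative of (5.5), and $Y$ is a nonnegative supermartingale. By Lemma 5.1 it starts at a value of at most $Y_0$.

This gives the bound on $\mathbf E\,T$, so the procedure stops almost surely. It also gives (a) and, by the maximal inequality, (c). Finally, every iteration that is reached contributes $(\mu/W)\cdot W=\mu$ to $\mathbf E\,W_{\rm last}$. □

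The next lemma shows that the imbalance of the new state is again cheap to measure.

LEMMA 5.3. *The returned state satisfies $\dim J'\le T$ and $R(S')\le2W_{\rm last}+2Q(S')/\theta$.*

*Proof.* The first claim is clear. Consider a line orthogonal to $J'$. Every $\ell$ is constant on it, so the final $\pi$ induces on it a density proportional to $e^{-\Phi}$. As $\nabla\Phi$ is $1$-Lipschitz, this density is at least $e^{-t^2/2}$ times its maximum at distance $t$ from its mode. The maximum is therefore below $1/2$.

Fact (P2), applied in the direction of the component of $a_e$ orthogonal to $J'$, gives $\operatorname{dist}(a_e,J')\le2\nu_e$. For $e\in X$ use $|\lambda_e(p')|\nu_e\le c_e\nu_e$. For $e\notin X$ use $\nu_e\le|x_e(y)|/\theta$. □

## 6. The main algorithm.

Let $p$ be an orientation of the live edges of $K$ or of a larger region. Using the frame of $K$, define
$$X(K,p)=\{e\text{ live in }K:\ (1-2p_e)x_e(0)>-\|a_e\|/2\}.$$
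The algorithm starts with $K=[-L,L]^n$ and repeats the following *round*. A new frame is computed whenever constraints are added.

ROUND:

1. Draw $h$ uniformly from $\{1,\dots,N\}^d$, and let $\Delta=N^2\big(|g(p^0)\cdot h|+\sum_{e\text{ near}}c_e\|a_e\|_1\big)$.
2. If $\Delta=0$, call *finish* and halt.
3. $S_0:=(p^0,0,\{0\})$. For $j=0,\dots,20\log N$, let $\mu_j=2^{-j}\Delta$ and $S_{j+1}:=\mathit{phase}(S_j,\mu_j)$.
4. Let $\mu=\zeta\Delta$ be the last scale, and let $p$ be the orientation *passed to* the last phase.
5. For every edge $e$ marked in this round, add the equation $x_e=0$ to $K$.
6. While the total capacity of $X(K,p)$ exceeds $N^4\mu$, find $e\in X(K,p)$ with $c_e\ge N^3\mu$ and add the inequality $(1-2p_e)x_e\le0$ to $K$.

The edge in step 6 is found with $O(\log N)$ tests, by repeatedly halving the set and keeping the heavier half. This retains at least a $1/(2m)$ fraction of the total capacity.

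PROCEDURE *finish*;

1. Let $\bar y$ be the center of $\mathcal E_K$. Let $F$ be the set of edges $e$ with $x_e=0$ throughout $K$. Fail if their columns are dependent.
2. For $e\notin F$, let $f_e=c_e$ if $x_e(\bar y)>0$, and $f_e=0$ otherwise. Obtain the values on $F$ from $|F|$ equations of $Af=0$ that are independent on $F$.
3. Test all equations of $Af=0$, and test $0\le f_e\le c_e$ for $e\in F$. Return $f$ and $\bar y$ if these conditions hold, and fail otherwise.

This takes $O(n)$ tests. A returned $f$ is feasible and complementary to $\bar y$. It is therefore optimal, whatever happened before.

Consider a round that starts with $y^*\in K$. We always have $\Delta\le N^4D(K)$. Fix all entries of $h$ except the one that multiplies a largest entry of $g(p^0)$. At most one value of that entry makes $|g(p^0)\cdot h|<\|g(p^0)\|_\infty/2$. Hence, with probability at least $1-1/N$,
$$N\,D(K)\le\Delta\le N^4D(K).\tag{6.1}$$

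Suppose that (6.1) holds and $\Delta>0$. The ellipsoid $((1-\zeta)y^*,\zeta I)$ lies in $K$. By convexity and Lemma 3.3(a), its gap is at most $\zeta\Delta$. It is thus a $\kappa$-target for all scales of the round, with $\kappa=d\ln(1/\zeta)=O(n\log N)$. We call it the *safe target*. By Lemma 2.1(b), its center $y^{\rm s}$ satisfies
$$|x_e(y^{\rm s})|\ge1/N\qquad\text{whenever }c_e>0\text{ and }x_e(y^*)\ne0.\tag{6.2}$$

Phase $j$ is *normal* if

- its call of *sense* behaves as in Lemma 4.1;
- $T\le N$ and $W_{\rm last}\le N\mu_j$;
- for the safe target, $Q(S_{j+1})\le N\mu_j$, and $\Psi\le N$ throughout.

A round is *normal* if (6.1) holds and all of its phases are normal.

LEMMA 6.1. *Suppose that a round reaches step 3 with $y^*\in K$ and (6.1), and that a $\kappa$-target for the scale $\zeta\Delta$ exists.*

(a) *The number of tests in step 3, counted as zero if the round is not normal, has expectation $O(\kappa(\log N)^4)$.*

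(b) *The round is normal with probability $1-O(n(\log N)^3/N)$.*

*Proof.* We have $\lambda_e(p^0)x_e(0)=|\lambda_e(p^0)||x_e(0)|$. For any target, Lemma 3.3(b) and $\|y^\circ\|\le2d$ therefore give
$$Q(S_0)\le3\big(-g(p^0)\cdot y^\circ+2\operatorname{gap}(y^\circ,M^\circ)\big)=O(\Delta).$$
Separating near edges from the others gives $R(S_0)\le2Q(S_0)+D(K)=O(\Delta)$.

Suppose that the phases before phase $j$ are normal. Then $Q(S_j)\le2N\mu_j$ for the safe target, and $R(S_j)=O(N\mu_j)$ by Lemma 5.3. Since the safe target has matrix $\zeta I$, the imbalance $g$ and the point $r$ of $S_j$ satisfy
$$\|g\|\le Q(S_j)/\zeta,\qquad|g\cdot r|\le Q(S_j)+2d\|g\|.$$
Thus Lemma 4.1 applies in phase $j$.

Now measure $Q$ against the given $\kappa$-target. Let $q_j$ be the expectation of $Q(S_j)/\mu_j$, and $s_j$ that of $R(S_j)/\mu_j+\dim J_j$, where $J_j$ is the subspace of $S_j$. Both quantities are counted as zero if an earlier phase was not normal. Lemmas 4.1, 5.2, and 5.3 and the concavity of the square root give
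$$q_{j+1}\le q_j/4+\alpha_2\big(\sqrt{s_j\kappa}+\kappa\log N\big),\qquad s_{j+1}\le\alpha_2\big(q_j+\sqrt{s_j\kappa}+\kappa\log N\big)$$
for an absolute constant $\alpha_2$.

Put $t_j=4\alpha_2q_j+s_j$. Use $\sqrt{s_j\kappa}\le\delta s_j+\kappa/\delta$ with a small constant $\delta$. This yields $t_{j+1}\le t_j/2+O(\kappa\log N)$. Since $t_0=O(1)$, all $q_j$ and $s_j$ are $O(\kappa\log N)$. With the same convention, so is the expectation of $Y_0$ in every phase whose call of *sense* succeeds.

Each phase therefore contributes $O(\kappa(\log N)^3)$ expected tests, which proves (a). For (b), apply the bound on $Y_0$ to the safe target. By Lemmas 4.1 and 5.2 and Markov's inequality, a given phase is the first abnormal one with probability $O(n(\log N)^2/N)$. □

LEMMA 6.2. *A normal round preserves the condition $y^*\in K$.*

*Proof.* We use the safe target. A marked edge $e$ was drawn, so $c_e>0$. At the time of marking, (P1) and (P3) with $\chi=|x_e|/(\alpha_0\nu_e)$ give
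$$|x_e(y^{\rm s})|\le\mathbf E_{\pi^\circ}|x_e|\le\alpha_0\nu_e(\Psi+1)\le\alpha_0N^{-3}(N+1)<1/N.$$
Hence $x_e(y^*)=0$ by (6.2), and step 5 keeps $y^*$.

Suppose that an edge chosen in step 6 has $(1-2p_e)x_e(y^*)>0$. By complementarity, $|\lambda_e(p)|=c_e$. The state passed to the last phase has $Q\le2N\mu$, so (6.2) gives $c_e\le2N^2\mu$. This contradicts $c_e\ge N^3\mu$. □

By Lemma 3.2(b), $\mathcal V(K)$ drops by at least $10^{-3}$ in each iteration of step 6. It also does so in step 5 if any edge was marked. In particular, step 6 terminates.

LEMMA 6.3. *If a normal round with $\Delta>0$ turns $K$ into $K''$, then $D(K'')\le N^7\zeta\Delta$.*

*Proof.* Let $K'$ be the region after step 5. We work in the frame of $K$ and consider the last phase. Let $w$ be a unit vector parallel to the affine hull of $K'$, and let $\beta=g(p)\cdot w/\mu$.

We claim that $|\beta|\le8N^6$. Since $k=O(N)$ and $w$ may be replaced by $-w$, we can assume that $\beta\ge24\sqrt k$. Every function $\xi_0$ of the phase then has slope at least $\beta-12\sqrt k\ge\beta/2$ along $w$.

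The final density is proportional to $e^{-\Phi-\sum\ell}$. In the direction $w$, the terms of $\Phi+\sum\ell$ behave as follows.

- Those with $i=0$ are increasing.
- Those of marked edges are constant.
- Each other $\ell$ is $(N^4/2)$-Lipschitz, since $\|a_e\|\le N$ and $\nu_e>N^{-3}$.
- $\Phi$ is $N$-Lipschitz.

As $T\le N$, the sum has slope at least $-N^5$. The conditional density $\varrho$ on a line parallel to $w$ thus satisfies $\varrho(t-t')\ge e^{-N^5t'}\varrho(t)$ for all $t'\ge0$. Integrating over $t'$ shows that $\varrho\le N^5$. By (P2), the last iteration has $\nu_0\ge\beta/(8N^5)$. But $\nu_0\le W_{\rm last}/\mu\le N$, which proves the claim.

Let $X=X(K'',p)$. Its total capacity is at most $N^4\mu$. An edge that is live in $K''$ and not in $X$ is not near in $K''$, and on it $p$ agrees with the orientation $p^0$ of $K''$.

The norm of the imbalance of $K''$ is the largest value that this imbalance, as a linear functional, takes on a radius vector of $\mathcal E_{K''}$. Such a vector is parallel to $K'$ and has length at most $2d$ in the frame of $K$. Along it each $x_e$ changes by at most $N$, and not at all if $e$ is not live in $K''$. Consequently,
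$$D(K'')\le2d\cdot8N^6\mu+2N\sum_{e\in X}c_e\le N^7\mu.\qquad\square$$

Let $K_i$ and $\Delta_i$ be the values of $K$ and $\Delta$ at the beginning of round $i$. If the round reaches step 3, let $\kappa_i$ be the least positive integer for which $K_i$ has a $\kappa_i$-target for the scale $\zeta\Delta_i$. Note that $\kappa_i$ is determined before the phases of round $i$ begin.

LEMMA 6.4. *There can be only $O(n\log N)$ normal rounds before the algorithm halts or a round is abnormal. If all rounds are normal, then $\sum_i\kappa_i=O(n\log N)$, and finish returns $f^*$.*

*Proof.* By Lemma 6.3 and (6.1), $D(K_{i+1})\le N^{11}\zeta D(K_i)<D(K_i)$. Every normal round that does not halt therefore adds a constraint and lowers $\mathcal V$ by at least $10^{-3}$. This proves the first claim.

Suppose that all rounds are normal. By (6.1) the last region has defect zero, so its ellipsoid has gap zero. Let indices beyond the last round refer to this region. If round $i+1$ does not halt, Lemmas 3.3(a) and 6.3 and (6.1) give
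$$\operatorname{gap}(\mathcal E_{K_{i+2}})\le N^8\zeta\Delta_{i+1}\le N^{19}\zeta^2\Delta_i\le\zeta\Delta_i.$$
If it halts, the gap is zero.

Now form the ellipsoid of Lemma 3.2(a) for $K_{i+2}\subseteq K_i$. Since $\operatorname{gap}(\mathcal E_{K_i})\le\Delta_i$, convexity bounds its gap by $2\zeta\Delta_i$. It yields a target, and hence
$$\kappa_i\le\mathcal V(K_i)-\mathcal V(K_{i+2})+2.$$
The sum telescopes to $O(n\log N)$.

In the last round the gap is zero, so $\bar y$ is complementary to $f^*$. A live edge with $x_e(\bar y)=0$ is near, and so has capacity zero. Thus *finish* sets $f_e=f^*_e$ for all $e\notin F$. The edges of $F$ have $x_e(y^*)=0$, and their columns are independent by Lemma 2.1(a). Hence $f=f^*$. □

LEMMA 6.5. *With probability at least $7/10$, over the perturbation and all later random choices, the algorithm returns an optimal solution after $O(n(\log N)^5)$ tests.*

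*Proof.* Lemma 2.1 fails with probability at most $1/10$. By Lemmas 6.1(b), 6.2, and 6.4, some round is abnormal with probability $O(n^2(\log N)^4/N)\le1/10$. If all rounds are normal, the steps other than step 3 make $O(n(\log N)^2)$ tests in total.

Let $\bar\kappa=O(n\log N)$ be the bound on $\sum\kappa_i$ in Lemma 6.4. Call round $i$ *counted* if all earlier rounds are normal, it reaches step 3 with (6.1), and $\kappa_1+\dots+\kappa_i\le\bar\kappa$. This is decided before its phases begin. By Lemma 6.1(a), the expected number of tests in step 3 of the counted normal rounds is $O(\bar\kappa(\log N)^4)$. It exceeds ten times this bound with probability at most $1/10$. If all rounds are normal, every round that reaches step 3 is counted. □

## 7. Implementation and the main theorems.

An *attempt* is a run of the algorithm with a fresh perturbation. It is abandoned if it exceeds the number of tests in Lemma 6.5, if $K$ becomes empty, or if *finish* fails. In this section "polynomial" means polynomial in $n$, $m$, and $\log N$.

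We use the following consequence of the algorithms for sampling log-concave densities [LV06]. Let $\Theta$ be a convex $\Lambda$-Lipschitz function on $\mathbb R^d$, and suppose that the density proportional to $e^{-\Theta}$ has $\mathbf E\|u\|\le\Lambda$, where $\Lambda\ge2$. Then a sample within total variation distance $\delta$ of this density can be produced, to $t$ bits of precision, with a number of steps and evaluations of $\Theta$ polynomial in $d$, $t$, $\log\Lambda$, and $1/\delta$.

LEMMA 7.1. *An attempt can be carried out in polynomial time, with success probability at least $3/5$.*

*Proof.* Each round, each iteration of a phase, and each measurement makes a test, so there are polynomially many of them.

The affine hull and the facets of a region are found by linear programming, and a frame by the method of [KT93]. The vectors $w$ in *sense* solve linear programs. The vectors $w'$ in *sense* and $z$ in *phase* solve convex programs with explicit tolerances. Evaluating $\Phi$ is a convex quadratic program. All of these problems are solvable in polynomial time by the ellipsoid method [GLS88]. The bounds in the proof of Lemma 4.1 leave room to round $\hat g$ and $\hat\gamma$ to multiples of $N^{-2}$, so precision does not accumulate from phase to phase.

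It remains to find centers and sizes. We have $\|u\|-1/2\le\Phi(u)\le\|u\|^2/2$, and hence $\mathbf E_{\pi_0}\|u\|\le2^{O(d\log(2d))}$. By symmetry and the proof of Lemma 5.3,
$$\mathbf E_{\pi_0}|\xi|\ge\max\{|\xi(0)|,\|\nabla\xi\|/2\}.$$

In an update, $\mathbf E_\pi e^{2|\ell|}\le2$ by (P1). Each of the old and new densities therefore has a bounded second moment relative to the other. By the Cauchy–Schwarz inequality and (P1), an update changes $\mathbf E|\xi|$ by at most a constant factor, for every affine $\xi$.

It follows that centers, the vectors $z$, and sizes can be chosen with polynomially many bits. It also follows that $\Theta=\Phi+\sum\ell$ meets the conditions for sampling with polynomial $\log\Lambda$.

By (P1), the standard deviation of an affine $\xi$ is $O(\mathbf E|\xi|)$. By Chebyshev's inequality, the average of polynomially many samples is therefore a center, except with an arbitrarily small inverse polynomial probability. The same holds for $\frac32$ times the average of $|\xi_i|$ over fresh samples as a size of $\xi_i$. We choose the numbers of samples so that all centers and sizes in an attempt are valid with probability at least $9/10$.

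Compare the attempt with an ideal one in which invalid choices are replaced by valid ones. Lemma 6.5 applies to the ideal attempt, and the two coincide with probability at least $9/10$. Finally, we also abandon an attempt that exceeds the polynomial time bound of valid attempts. □

THEOREM 7.1. *Let an integral $n\times m$ matrix $A$, an integral vector $\omega$, and bounds $\Gamma,C\ge1$ on the absolute values of the subdeterminants of $A$ and of the entries of $\omega$ be given. For arbitrary real $b$ and real $c\ge0$, a Las Vegas algorithm solves*
$$\min\{\omega\cdot f:\ Af=b,\ 0\le f\le c\},$$
*or reports infeasibility, with an expected number of $O(n(\log((n+m)\Gamma C))^5)$ tests. The solution is returned as a vector of rational linear forms in $b$ and $c$. The expected running time is polynomial in $n$, $m$, $\log\Gamma$, and $\log C$.*

*Proof.* For $b=0$, repeat attempts until one returns a solution, and apply Lemmas 2.1 and 7.1.

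In general, test the signs of the $b_i$. For each $b_i\neq0$, append the $i$th unit column multiplied by $-\operatorname{sign}b_i$, with capacity $|b_i|$ and cost $-(n+1)\Gamma C-1$. Replace the right-hand side by zero. The bound $\Gamma$ remains valid.

Feasible solutions of the original program correspond to solutions of the new one that saturate all new columns. Suppose that such a solution exists and that an optimal solution leaves a new column unsaturated. Decompose their difference conformally into circuits. One of these circuits is nonnegative on the new columns and positive on at least one. In integral form it has negative cost, contradicting optimality. Hence $n$ further tests decide feasibility, and in the feasible case the solution found is optimal. □

THEOREM 7.2. *Consider directed networks with $n$ vertices, no parallel edges, and arbitrary nonnegative real capacities. Las Vegas algorithms that only add, subtract, and compare flow values can compute*

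(a) *a maximum flow and a minimum cut with $O(n(\log n)^5)$ expected comparisons of flow values, in expected time polynomial in $n$;*

(b) *a minimum-cost flow, for real demands and integer costs of absolute value at most $C$, with $O(n(\log(nC))^5)$ expected comparisons of flow values, in expected time polynomial in $n$ and $\log C$.*

*Proof.* Here $\Gamma=1$ and $m=O(n^2)$. The set $F$ in *finish* is a forest, so the output is formed by additions and subtractions. Part (b) is thus a special case of Theorem 7.1.

For (a), let $s$ be the source and $t$ the sink. After one test we may assume that $\sum c_e>0$. Give all edges cost $0$, and add an edge $(t,s)$ of cost $-1$ and capacity $2\sum c_e$. An optimal circulation gives a maximum flow.

The new edge is not saturated, so the returned potential has $\bar y_t-\bar y_s\ge H-20m>20mn$. Among the potentials between $\bar y_s$ and $\bar y_t$, two consecutive ones therefore differ by more than $20m$. Split the vertices there. Every original edge from the lower side to the upper side has $x_e(\bar y)>0$ and is saturated. Every original edge in the opposite direction has $x_e(\bar y)<0$ and is empty. The split is a minimum cut. □

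## 8. Lower bounds and communication.

THEOREM 8.1. *Every Las Vegas maximum-flow algorithm that only adds, subtracts, and compares flow values makes $\Omega(n\log n)$ expected comparisons on some network with $n$ vertices.*

*Proof.* Let $k=\lfloor n/2\rfloor-1$. Take the edges $(s,u_i)$, $(u_i,v_j)$, and $(v_j,t)$ for $1\le i,j\le k$. Choose $\tau_1,\dots,\tau_k\in(0,1)$ so that $1,\tau_1,\dots,\tau_k$ are linearly independent over the rationals. Give $(s,u_i)$ capacity $\tau_i$ and $(v_j,t)$ capacity $1$. For a permutation $\sigma$, give $(u_i,v_j)$ capacity $1$ if $j=\sigma(i)$ and capacity $0$ otherwise.

Fix the random bits. The outcomes of the comparisons determine the output on $(u_i,v_j)$ as a rational linear form in the capacities. Its value must be $\tau_i$ if $j=\sigma(i)$ and $0$ otherwise. By independence, the coefficient of the capacity of $(s,u_i)$ is $1$ in the first case and $0$ in the second. The outcomes therefore determine $\sigma$. For a uniformly random $\sigma$, the expected number of comparisons is at least $\log_3k!$. □

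*Remark.* The costs in Theorem 7.2(b) cannot be made real inputs as well. The inputs that give the same outcomes in $t$ tests form a set that contains an affine subspace of codimension at most $t$. The set of cost vectors in $\mathbb R^l$ for which a given one of $l$ edges is cheapest contains no affine plane. Identifying the cheapest edge $(u_i,v_j)$ in the network above therefore takes $k^2-1$ tests.

COROLLARY 8.2. *Suppose that each of two parties holds a network on the same $n$ vertices, with integer capacities at most $U\ge2$. With shared randomness and error probability at most $1/3$, they can find a minimum $s$–$t$ cut of the sum of their networks by exchanging $O(n(\log n)^5\log(n\log U))$ bits.*

*Proof.* Both parties simulate two attempts on the complete directed graph. A test compares an integer known to one party with an integer known to the other. By Lemma 7.1, these have $l=n^{O(1)}+\log U$ bits. Such a comparison can be made with error probability $\delta$ using $O(\log(l/\delta))$ bits [Ni93], [FRPU94]. Take $\delta$ to be a small constant divided by the number of tests. The cut is read from $\bar y$, which both parties know. □

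## 9. Open problems.

(1) Can a deterministic algorithm find a maximum flow with $\tilde O(n)$ comparisons?

(2) Can $\tilde O(n)$ comparisons be combined with $\tilde O(m)$ additions for real capacities?

(3) Is the expected number of comparisons needed for a maximum flow $\Theta(n\log n)$?
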